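# A sharp threshold for the complexity of minimizing a smooth convex function given only on its constraint set

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a convex function $f$ that is defined, and has an $L$-Lipschitz gradient, only on a closed convex set $C$ in a Hilbert space. Suppose that $C$ lies within distance $R$ of the starting point and contains a ball of radius $rR$. We consider deterministic methods that know $C$ and make $N$ first-order queries in $C$. We prove that the worst-case error of the best method, taken over all such sets in all dimensions, is asymptotic to the unconstrained value $LR^2/N^2$ if and only if $r\sqrt N\to\infty$. If $r\sqrt N$ stays bounded, the error is larger by a factor bounded away from one. This shows that the two complexities differ, as Drori asked. We also give a gradient-projection method with error at most $(4/3+o(1))LR^2/N^2$ on every closed convex set, so the classical constant $2$ is not optimal either. The exact constant for bounded $r\sqrt N$ is not determined.

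**MSC:** 90C25; 90C60; 65K05; 47H05

**Keywords:** minimization problem; gradient-projection algorithm; information-based complexity; inverse strongly monotone mapping; optimized gradient method

## 1 Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $P_C$ be the metric projection onto $C$. We write $\mathcal F_L(C)$ for the class of convex functions $f:C\to\mathbb R$ that have an $L$-Lipschitz Fréchet derivative $\nabla f:C\to H$ relative to $C$. Nothing is assumed outside $C$. Consider the minimization problem (MP)

$$f^*=\min_{x\in C}f(x).\tag{1.1}$$

Ceng, Wong and Yao [1], following Xu [2], pose the MP for this class. They use its solution set as a constraint in a triple hierarchical variational inequality, and they approach that set by regularized steps of the gradient-projection algorithm (GPA)

$$x_{n+1}=P_C\bigl(x_n-\lambda\nabla f(x_n)\bigr).$$

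Their analysis is qualitative. It rests on the $\frac1L$-inverse strong monotonicity of $\nabla f$ on $C$. Here we isolate the MP and ask how quickly any method can solve it under these hypotheses.

Let $R$ bound the distance from the starting point to a minimizer. Versions of Nesterov's method [3] that stay in $C$ have error at most $(2+o(1))LR^2/N^2$ after $N$ gradient evaluations; see [4, 5]. The order $N^{-2}$ is optimal [6]. To our knowledge, no smaller constant has been proved for $\mathcal F_L(C)$.

More is known for $f\in\mathcal F_L(H)$. The optimized gradient method of Drori and Teboulle [7] and Kim and Fessler [8] has error $(1+o(1))LR^2/N^2$, and Drori [9] proved that it is exactly optimal. Jang, Das Gupta and Ryu [10] obtained the same asymptotic constant in the presence of a constraint. These results, like the long-step analysis of the GPA in [11], use the inequality

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2.\tag{1.2}$$

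This inequality characterizes the data that extend to a member of $\mathcal F_L(H)$ [12, 13].

In response to [14], Drori [15] showed that (1.2) can fail on an open convex set. He ended by asking for a tight lower complexity bound for functions given on a convex set, and whether it differs significantly from the unconstrained bound.

### The problem to study

By scaling, take $L=R=1$ and let the starting point be $0$. An unbounded constraint set can be intersected with the unit ball. For $0\le r\le1$, let $\mathcal K(r)$ consist of the closed convex sets $C$, in Hilbert spaces of any dimension, such that

- $0\in C$ and $C$ is contained in the closed unit ball;
- $C$ contains some closed ball of radius $r$ (no condition if $r=0$).

An *$N$-step method* for $C$ is a deterministic rule that selects $x_1,\dots,x_N\in C$ one at a time, receives $f(x_k)$ and $\nabla f(x_k)$, and then returns a point $\hat x\in C$. It knows $C$ completely and has unlimited computing power. The minimax error is

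$$E_N(r)=\sup_{C\in\mathcal K(r)}\ \inf_{N\text{-step methods}}\ \sup_{f\in\mathcal F_1(C)}\bigl(f(\hat x)-f^*\bigr).\tag{1.3}$$

We prove that, for every sequence $\{r_N\}\subset[0,1]$,

$$N^2E_N(r_N)\to1\quad\Longleftrightarrow\quad r_N\sqrt N\to\infty,\tag{1.4}$$

and that

$$1<\liminf_{N\to\infty}N^2E_N(0)\le\limsup_{N\to\infty}N^2E_N(0)\le\frac43.\tag{1.5}$$

Thus Drori's unconstrained bound is asymptotically tight exactly when $r_N\sqrt N\to\infty$. The loss on thinner sets is not caused by the ban on queries outside $C$. If $f$ merely *has* an extension in $\mathcal F_1(H)$, then queries in $C$ already achieve the error $1/N^2$ on every set.

## 2 Preliminaries

For $f\in\mathcal F_1(C)$ and $x\in C$, put $\ell_x(w)=f(x)+\langle\nabla f(x),w-x\rangle$. Integration along segments gives

$$\ell_x(w)\le f(w)\le\ell_x(w)+\tfrac12\|w-x\|^2,\qquad x,w\in C.\tag{2.1}$$

For a closed convex set $K$, we denote by $N_K(z)$ its normal cone at $z$.

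**Lemma 2.1** *Let $z\in K$, $g\in H$ and $a>0$. Put $z^+=P_K(z-ag)$ and $\Delta=z^+-z$. Then $-g-\Delta/a\in N_K(z^+)$, and:*

*(i) for all $u\in K$,*
$$a\langle g,z^+-u\rangle\le\langle\Delta,u-z^+\rangle=\tfrac12\bigl(\|z-u\|^2-\|z^+-u\|^2-\|\Delta\|^2\bigr);$$

*(ii) the vector $\Delta'=P_K(z-\frac a4g)-z$ satisfies $\|\Delta'\|\ge\frac14\|\Delta\|$.*

*Proof* The inclusion and (i) express the characterization of $P_K$. Monotonicity of $N_K$ gives $\langle\Delta-4\Delta',\Delta-\Delta'\rangle\le0$. Hence $\|\Delta\|^2+4\|\Delta'\|^2\le5\|\Delta\|\|\Delta'\|$, which implies (ii). □

Let $V$ be the closed span of $C-C$. Replacing $\nabla f$ by $P_V\nabla f$ changes neither $P_C(z-a\nabla f(x))$ nor the values of $\ell_x$ on the affine hull of $C$. In Lemma 2.2 and Theorem 3.3 we therefore assume that $\nabla f(C)\subset V$.

**Lemma 2.2** *Let $f\in\mathcal F_1(C)$, let $x:[t_0,t_1]\to C$ be a $C^1$ path, and let $w\in H$. Suppose that $w-x(t)=e(t)-b(t)x'(t)$, where $e$ and $b>0$ are continuous. Then*

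$$\ell_{x(t_1)}(w)-\ell_{x(t_0)}(w)\le\int_{t_0}^{t_1}\frac{\|e(t)\|^2}{4b(t)}\,dt.$$

*Proof* The Baillon–Haddad theorem [16] states that the $1$-Lipschitz gradient of a convex function is $1$-inverse strongly monotone. It holds on open convex sets [17]. Apply it on the relative interior of the convex hull of a finite subset of $C$, and pass to the boundary by continuity. Letting the finite subset increase, we get

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2,\qquad x,y\in C.$$

So the Lipschitz path $g(t)=\nabla f(x(t))$ satisfies $\langle g',x'\rangle\ge\|g'\|^2$ almost everywhere. Consequently,

$$\frac d{dt}\ell_{x(t)}(w)=\langle g',w-x\rangle\le\langle g',e\rangle-b\|g'\|^2\le\frac{\|e\|^2}{4b}.\qquad\square$$

**Lemma 2.3** (see [9]) *There are numbers $c_N\to1$ with the following property. For every deterministic method that makes $N$ first-order queries in $\mathbb R^d$, with $d$ large enough, there is $f\in\mathcal F_1(\mathbb R^d)$ with a minimizer in the unit ball on which the error is at least $c_N/N^2$.*

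The unit ball belongs to every $\mathcal K(r)$. Hence $E_N(r)\ge c_N/N^2$ for all $r\in[0,1]$.

**Lemma 2.4** *Let $\Sigma$ be a standard simplex, and let $C\subset\mathbb R^d$ be compact and convex. Let $\Phi(\pi;x)=c(\pi)-\langle G(\pi),x\rangle$, with $c$ and $G$ polynomial. Assume that $\Phi(\cdot;x)$ is strongly convex on $\Sigma$, uniformly for $x\in C$, and denote its minimizer by $\pi(x)$. Then $f(x)=-\min_\Sigma\Phi(\cdot;x)$ is convex, and $\nabla f(x)=G(\pi(x))$ on $C$.*

*Suppose also that, for all $x\in C$ and all $v$ that vanish on the zero coordinates of $\pi(x)$,*

$$\Lambda\,\nabla^2_\pi\Phi(\pi(x);x)[v,v]\ge\|DG(\pi(x))v\|^2.$$

*Then $f\in\mathcal F_\Lambda(C)$.*

*Proof* The function $f$ is a maximum of affine functions, with a unique maximizer at each point of $C$. This gives the first assertion.

By strong convexity, $\pi(\cdot)$ is Lipschitz on $C$. Move $x$ along a segment, and consider an interior time at which the derivative $\dot\pi$ exists. The coordinates of $\dot\pi$ sum to zero, and they vanish where those of $\pi$ do. The partial derivatives of $\Phi$ in the positive coordinates of $\pi$ coincide at all nearby times. Differentiate these equalities and pair them with $\dot\pi$. This gives $\nabla_\pi^2\Phi[\dot\pi,\dot\pi]=\langle\dot g,\dot x\rangle$, where $\dot g=DG\,\dot\pi$. Hence $\|\dot g\|\le\Lambda\|\dot x\|$ almost everywhere. □

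## 3 Main results

We begin with sets that contain a ball. Let $C\in\mathcal K(r)$ contain the ball with centre $c$ and radius $r$. For $0\le\delta<1$, put $K=(1-\delta)C+\delta c$. Every point within distance $\delta r$ of $K$ belongs to $C$.

The state of our scheme is a triple $(A,y,z)$ with $y,z\in K$. Initially $A=0$ and $y=z=\delta c$. A step with parameter $a>0$ is

$$\begin{cases}A^+=A+a,\qquad x=(Ay+az)/A^+,\\ z^+=P_K(z-a\nabla f(x)),\\ y^+=x+(z^+-z)/a.\end{cases}\tag{3.1}$$

We call the step *plain* if $a^2=A+a$, and *long* if $a^2=2A+a$. In both cases $1/a\le a/A^+$, so $y^+\in K$.

A long step is accepted if $\|z^+-z\|\le a\delta r$. Otherwise it is replaced by the *damped* step

$$A'=A+\tfrac a4,\qquad z'=P_K\bigl(z-\tfrac a4\nabla f(x)\bigr),\qquad y'=\bigl(Ay+\tfrac a4z'\bigr)/A',\tag{3.2}$$

which uses the same gradient. The first step is plain, and so is each step that follows a damped one. Every other step is tried as a long step.

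**Theorem 3.1** *Let $C\in\mathcal K(r)$ and $f\in\mathcal F_1(C)$.*

*(i) Suppose that $r>0$ and $\eta:=(r^2N)^{-1/5}<\frac1{12}$. Run the scheme for $N$ steps with $\delta=\eta/N$, and return $\hat x=c+(y-c)/(1-\delta)$. Then $\hat x\in C$ and*

$$f(\hat x)-f^*\le\Bigl(\frac{1+\eta}{(1-12\eta)^2}+4\eta\Bigr)\frac1{N^2}.$$

*(ii) Suppose that $f$ and $\nabla f$ are the restrictions of a function in $\mathcal F_1(H)$ and of its gradient. Take $\delta=0$ and accept all long steps. Then $f(y)-f^*\le1/N^2$ after $N$ steps, even if $r=0$.*

*Proof* Let $p$ minimize $f$ on $K$. To each state we attach a number $u\ge f(y)$ and the energy

$$W=A\,(u-f(p))+\tfrac12\|z-p\|^2\ge0.$$

Initially $W\le\frac12$. We divide the proof into four steps.

Step 1. Plain steps and accepted long steps do not increase $W$.

Write $g=\nabla f(x)$, $\ell=\ell_x$ and $\Delta=z^+-z$. Set

$$u^+=\ell(y^+)+\frac{\|\Delta\|^2}{2a^2},\qquad \nu^+=-g-\frac\Delta a\in N_K(z^+).$$

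The upper bound in (2.1) can be rewritten as

$$f(w)\le u^+-\langle\nu^+,w-y^+\rangle+\tfrac12\|w-y^+\|^2,\qquad w\in C.\tag{3.3}$$

In particular, $u^+\ge f(y^+)$. Since $A^+\ell(x)=A\ell(y)+a\ell(z^+)-a\langle g,\Delta\rangle$, Lemma 2.1(i) gives

$$W^+-W\le A(\ell(y)-u)-(a^2-A^+)\Bigl(\frac{\langle g,\Delta\rangle}a+\frac{\|\Delta\|^2}{2a^2}\Bigr).\tag{3.4}$$

For a plain step, the right-hand side equals $A(\ell(y)-u)\le0$.

For a long step, it equals

$$A\Bigl(\ell(w)-u-\frac{\|\Delta\|^2}{2a^2}\Bigr),\qquad w=y-\frac\Delta a.$$

If the step is accepted, then $w\in C$. The preceding step was not damped, so (3.3) holds for the current state with some $\nu\in N_K(z)$. As $\langle\nu,\Delta\rangle\le0$, we obtain $\ell(w)\le f(w)\le u+\|\Delta\|^2/(2a^2)$. Thus $W^+\le W$.

A long step increases $\sqrt A$ by

$$\frac a{\sqrt{A^+}+\sqrt A}\ge\frac a{\sqrt{2(A^++A)}}=\frac1{\sqrt2}.$$

A plain step increases $\sqrt A$ by at least $\frac12$, and the first step increases it by $1$.

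In case (ii), the inequalities used above hold for every $w\in H$. So $W\le\frac12$ and $A\ge N^2/2$, which proves (ii).

Step 2. A damped step decreases $W$ by at least $\|\Delta\|^2/64$.

Put $\Delta'=z'-z$ and $\tilde y=(Ay+az')/A^+=x+(a/A^+)\Delta'$. By (2.1) and $a^2\le2A^+$,

$$A^+f(\tilde y)\le Au+a\ell(z')+\|\Delta'\|^2.$$

Moreover, $A'y'=\frac34Ay+\frac14A^+\tilde y$. With $u'=f(y')$, convexity yields

$$A'u'\le Au+\tfrac a4\ell(z')+\tfrac14\|\Delta'\|^2.$$

Lemma 2.1 now gives $W'\le W-\frac14\|\Delta'\|^2\le W-\frac1{64}\|\Delta\|^2$.

Step 3. There are few damped steps.

At least $i$ plain steps precede the $i$th damped step. At that step $a^2\ge2A\ge i^2/2$, so $W$ decreases by at least $i^2\delta^2r^2/128$. The number $F$ of damped steps therefore satisfies $F^3/3\le64(\delta r)^{-2}$. Hence

$$F\le6(\delta r)^{-2/3}=6\eta N.$$

At least $N-2F-1$ long steps are accepted. Thus $\sqrt A\ge(N-2F)/\sqrt2$ at the end, and

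$$f(y)-f(p)\le\frac1{(1-12\eta)^2N^2}.\tag{3.5}$$

Step 4. Return from $K$ to $C$.

Put $D=f-\ell_p\ge0$. The affine function $\ell_p$ attains its minimum over $K$ at $p$. It therefore attains its minimum over $C$ at $\hat p=c+(p-c)/(1-\delta)$. Hence

$$f(\hat x)-f^*\le f(\hat x)-\ell_p(\hat p)=D(\hat x)+\frac{\langle\nabla f(p),y-p\rangle}{1-\delta}.\tag{3.6}$$

The function $\omega(t)=D(\hat x+t(c-\hat x))$ is nonnegative on $[0,1]$. Its derivative is $4$-Lipschitz, and $\omega(\delta)=D(y)$. From $\omega(\delta+1/N)\ge0$ we get $-\omega'(\delta)\le ND(y)+2/N$. Therefore

$$D(\hat x)=\omega(0)\le\omega(\delta)-\delta\omega'(\delta)+2\delta^2\le(1+\eta)D(y)+\frac{4\eta}{N^2}.$$

Now $f(y)-f(p)$ is the sum of the nonnegative numbers $D(y)$ and $\langle\nabla f(p),y-p\rangle$. Also $1/(1-\delta)\le1+\eta$. Assertion (i) follows from (3.5) and (3.6). □

The next theorem shows that the scale $N^{-1/2}$ is sharp.

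**Theorem 3.2** *For every $M\ge1$ there is $\delta_M>0$ such that, for all sufficiently large $N$,*

$$E_N(r)\ge\frac{1+\delta_M}{N^2}\qquad\text{whenever } 0\le r\le \frac M{\sqrt N}.$$

*The bound holds on a finite-dimensional convex body that depends only on $M$ and $N$.*

*Proof* We start from the usual hard function, a smoothed maximum of affine pieces, and bend the transitions between its pieces. The bend allows the pieces to be placed closer together without increasing the Lipschitz constant on $C$ to first order. It would normally reveal an extra direction to the method. We tune it after each query so that it does not.

Put $\rho=2M$ and $n=N+1$. All constants in $O(\cdot)$ depend only on $\rho$. We choose $\varepsilon>0$ small in terms of $\rho$, and then $N$ large in terms of $\rho$ and $\varepsilon$. Define, for $0\le j\le n$,

$$\gamma_j=\frac1{(1-\varepsilon/20)(j+n^{2/3})},\qquad h_j=\gamma_j^2,\qquad\kappa=\frac{8\rho}{\sqrt n},\qquad m=400\rho\kappa.$$

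For large $N$ we have $\gamma_0\le\varepsilon^2$, $\kappa\le\varepsilon$, $\rho\le\sqrt n/4$, and

$$\frac{h_{j+1}}{h_j}=1+O(\varepsilon^2),\qquad\frac{\gamma_j-\gamma_{j+1}}{h_j}=1-\frac\varepsilon{20}+O(\varepsilon^2),\qquad\frac{\kappa m}{\gamma_j}=O(1).\tag{3.7}$$

Step 1. The set $C$.

Put $\zeta=\varepsilon\gamma_n/(2\sqrt n)$, and fix an integer $D\ge8n/\zeta^2$. Consider a Euclidean space whose orthonormal basis consists of a vector $e_0$ and vectors $b_\omega$. Here $\omega$ runs over the words of length $1,\dots,n$ in an alphabet of $D$ letters. Let $v_\omega$ be the sum of $b_{\omega'}$ over the nonempty prefixes $\omega'$ of $\omega$.

Let $B$ be the closed ball with centre $\frac12\sqrt n\,e_0$ and radius $\rho$. Let $C$ be the convex hull of $0$, all the $v_\omega$, and $B$. Then $C$ lies in the ball of radius $\sqrt n$ about $0$, and $C/\sqrt n\in\mathcal K(M/\sqrt N)$.

Call an orthonormal system $e_1,\dots,e_n$, orthogonal to $e_0$, a *frame* if there is a word $\omega$ of length $n$ such that $\|e_j-b_{\omega|j}\|\le\zeta$ for all $j$. Here $\omega|j$ is the prefix of length $j$. Given a frame, write

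$$t=\langle x,e_0\rangle,\qquad X_j=\gamma_j\langle x,e_j\rangle.$$

For every $x\in C$,

$$t\ge0,\qquad|X_j|\le2\rho\gamma_j,\qquad X_j-X_{j+1}\ge-\kappa\gamma_jt-\varepsilon h_j\quad(j<n).\tag{3.13a}$$

It suffices to check this on the generators of $C$. At $0$ or at any $v_{\omega'}$, the coordinates along $b_{\omega|1},\dots,b_{\omega|n}$ are nonincreasing and lie in $\{0,1\}$. The coordinates along the frame differ from them by at most $\zeta\sqrt n$. On $B$ we have $|X_j|\le\rho\gamma_j$ and $\kappa t\ge2\rho$.

Step 2. The functions.

Fix a frame and numbers $s_1,\dots,s_{n-1}\in[0,1]$. Let $\Sigma$ be the standard simplex with coordinates $(\theta,\pi_1,\dots,\pi_n)$, and put $\pi_0=0$. Define

$$w_j=\pi_j(s_j-\pi_j)\quad(1\le j<n),\qquad w_0=w_n=0,\qquad q_j=\pi_j-\varepsilon w_j+\varepsilon w_{j-1},$$

$$\phi(a,b)=-\frac{a^3}3+\frac{b^2}{20}-\frac{b(1-a)^2}5,$$

and

$$\Phi=\sum_{j=1}^n\Bigl(q_jX_j+\frac{h_j}2q_j^2-\gamma_j\pi_j+\varepsilon h_{j-1}\phi(\pi_{j-1},\pi_j)\Bigr)+\varepsilon\kappa t\sum_{j=1}^{n-1}\gamma_j\pi_j^2-mt\theta+\frac{m^2\theta^2}2.$$

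Let $f=-\min_\Sigma\Phi$. In the notation of Lemma 2.4,

$$G=-\sum_{j=1}^n\gamma_jq_je_j+\Bigl(m\theta-\varepsilon\kappa\sum_{j=1}^{n-1}\gamma_j\pi_j^2\Bigr)e_0.\tag{3.8}$$

Put $Y_j=X_j+h_jq_j$. For $1\le j<n$, put

$$d_j=\frac{Y_j-Y_{j+1}}{h_j},\qquad u_j=\frac{\kappa t}{\gamma_j},\qquad w_j'=s_j-2\pi_j,$$

and let $d_n=u_n=w'_n=0$. Write $\partial_j$ for $\partial/\partial\pi_j$. Then $\partial_\theta\Phi=m^2\theta-mt$ and

$$\partial_j\Phi=Y_j-\gamma_j+\varepsilon h_j\bigl(-w_j'd_j+2u_j\pi_j+\phi_a(\pi_j,\pi_{j+1})\bigr)+\varepsilon h_{j-1}\phi_b(\pi_{j-1},\pi_j),\tag{3.9}$$

where the term $\phi_a$ is absent for $j=n$.

Dots will denote directional derivatives in a direction $(\dot\theta,\dot\pi)$. The Hessian of $\Phi$ in that direction is

$$Q+\frac{\varepsilon h_0}{10}\dot\pi_1^2+\varepsilon\sum_{j=1}^{n-1}h_jT_j,\tag{3.10}$$

where

$$Q=m^2\dot\theta^2+\sum_{j=1}^nh_j\dot q_j^2,$$

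$$T_j=2(d_j+u_j)\dot\pi_j^2+\nabla^2\phi(\pi_j,\pi_{j+1})\bigl[(\dot\pi_j,\dot\pi_{j+1}),(\dot\pi_j,\dot\pi_{j+1})\bigr].$$

By (3.7), we have $\sum h_j\dot q_j^2=(1+O(\varepsilon))\sum h_j\dot\pi_j^2$. By (3.13a),

$$d_j+u_j\ge\pi_j-\pi_{j+1}-O(\varepsilon),\qquad j<n.\tag{3.11}$$

So (3.10) is at least $(1-O(\varepsilon))Q$. Thus $\Phi$ is strongly convex on $\Sigma$, uniformly for $x\in C$.

Step 3. $f\in\mathcal F_\Lambda(C)$ with $\Lambda=1+O(\varepsilon^2)$.

Fix $x\in C$. Consider first the minimizer of $\Phi$ over $\Sigma$, or over a face on which some of the $\pi_i$ are set to zero. Call $j$ *active* if $\pi_j>0$. For active $j$, optimality, (3.13a) and (3.9) give

$$m^2\theta-mt\ge\partial_j\Phi\ge-(2\rho+1+O(\varepsilon))\gamma_j\ge-4\rho\gamma_j.$$

Together with (3.7), this yields

$$u_j\le\tfrac1{100}+O(\theta)\qquad\text{for active } j.\tag{3.12}$$

For the rest of this step, take the minimizer over all of $\Sigma$. Let $j<n$ be active. Then $u_j$ and $u_{j+1}$ are $O(1)$, so $d_j,d_{j+1}\ge-O(1)$ by (3.11). Optimality gives

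$$0\ge\frac{\partial_j\Phi-\partial_{j+1}\Phi}{h_j}=(1-\varepsilon w_j')d_j-1+\varepsilon\frac{h_{j+1}}{h_j}w'_{j+1}d_{j+1}+O(\varepsilon),\tag{3.13}$$

with equality on the left if $j+1$ is active.

We claim that $d_j\le2$ for every active $j$. We argue downwards from $d_n=0$. If $j+1$ is inactive, then $w'_{j+1}\in[0,1]$, so $w'_{j+1}d_{j+1}\ge-O(1)$. If $j+1$ is active, then $-O(1)\le d_{j+1}\le2$ by the induction hypothesis. In either case (3.13) gives $d_j\le1+O(\varepsilon)\le2$, with constants independent of $j$. The case of equality now shows that

$$d_j=1+O(\varepsilon)\qquad\text{if } j \text{ and } j+1\text{ are both active}.\tag{3.14}$$

Suppose that $\dot\pi$ vanishes on the inactive indices. We check that $T_j\ge-O(\varepsilon)\dot\pi_j^2$ for every $j<n$.

- If $j$ is inactive, then $T_j=\dot\pi_{j+1}^2/10$.
- If $j$ is active and $j+1$ is not, then $T_j=2(d_j+u_j-\pi_j)\dot\pi_j^2$, and (3.11) applies.
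- If both are active, we use (3.14), $u_j\ge0$, and the following inequality, valid for $a,b\ge0$ with $a+b\le1$:

$$\nabla^2\phi(a,b)+\begin{pmatrix}2&0\\0&0\end{pmatrix}=\begin{pmatrix}2-2a-\frac25b&\frac25(1-a)\\[2pt]\frac25(1-a)&\frac1{10}\end{pmatrix}\succeq\begin{pmatrix}\frac85(1-a)&\frac25(1-a)\\[2pt]\frac25(1-a)&\frac1{10}\end{pmatrix}\succeq0.$$

Thus (3.10) is at least $(1-O(\varepsilon^2))Q$ in these directions. On the other hand, (3.8), the bound $\kappa\le\varepsilon$ and the Cauchy–Schwarz inequality give $\|\dot G\|^2\le(1+O(\varepsilon^2))Q$. Lemma 2.4 completes this step.

Step 4. The answers to the queries.

Fix an $N$-step method, and denote its output by $x_n$. After seeing $x_k$, we choose the $k$th letter of $\omega$ and a unit vector $e_k$ orthogonal to

$$e_0,\dots,e_{k-1},\ x_1,\dots,x_k.$$

These vectors span a space of dimension at most $2n$. One of the $D$ candidates for $b_{\omega|k}$ has a projection of norm at most $\sqrt{2n/D}\le\zeta/2$ onto that space. Removing the projection and normalizing gives $e_k$ with $\|e_k-b_{\omega|k}\|\le\zeta$. In this way we construct a frame for which $X_j=0$ at $x_k$ whenever $j\ge k$.

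Let $k\le N$, and suppose that $s_1,\dots,s_{k-1}$ have been chosen. Restrict $\Phi(\cdot;x_k)$ to the face on which $\pi_j=0$ for $j>k$. This restriction does not depend on the later vectors $e_j$ or on $s_j$ for $j>k$. Its unique minimizer depends continuously on $s_k\in[0,1]$. By the intermediate value theorem, we can choose $s_k$ so that the minimizer satisfies

$$\pi_k=s_k.$$

Then $w_k=0$, and $q_j=Y_j=0$ for all $j>k$.

We show that this point minimizes $\Phi(\cdot;x_k)$ over all of $\Sigma$, whatever the later choices are. By convexity, it suffices to prove that $\partial_j\Phi\ge\partial_k\Phi$ for $j>k$.

Write $a=\pi_{k-1}$, $b=\pi_k$ and $\beta=1-b$, so that $a+\theta\le\beta$. We have

$$d_k=q_k=b+O(\varepsilon\beta),\qquad w_k'=-b,\qquad\phi_a(b,0)=-b^2.$$

Also $2u_kb\le\frac1{50}+O(\beta)$, by (3.12) if $b>0$ and trivially if $b=0$. Hence (3.9) gives

$$\begin{aligned}\frac{\partial_k\Phi+\gamma_k}{h_k}&=q_k(1+\varepsilon b)-\varepsilon b^2+2\varepsilon u_kb+\varepsilon\Bigl(\frac b{10}-\frac{(1-a)^2}5\Bigr)+O(\varepsilon^2)\\&\le1-\beta-\frac\varepsilon{10}+\frac\varepsilon{50}+O(\varepsilon\beta)+O(\varepsilon^2),\end{aligned}$$

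whereas

$$\frac{\partial_{k+1}\Phi+\gamma_k}{h_k}=1-\frac\varepsilon{20}-\frac{\varepsilon\beta^2}5+O(\varepsilon^2).$$

The second quantity exceeds the first by at least

$$(1-O(\varepsilon))\beta+\frac{3\varepsilon}{100}-O(\varepsilon^2)>0.$$

For $j\ge k+2$ we have

$$\partial_j\Phi=-\gamma_j-\frac{\varepsilon h_{j-1}}5\ge-\gamma_{j-1}\ge-\gamma_{k+1}\ge\partial_{k+1}\Phi.$$

This proves the claim. By (3.8), the values $f(x_k)$ and $\nabla f(x_k)$ depend only on the choices made up to stage $k$. We return these values to the method. The final function agrees with all the answers.

Step 5. The error.

At the output $x_n$ we have $X_n=0$. Evaluating $\Phi$ at the vertex $\pi_n=1$ gives $f(x_n)\ge\gamma_n-O(h_0)$.

At $v_\omega\in C$ we have $t=0$ and $|X_j-\gamma_j|\le h_0$. Note also that $|w_j|\le\pi_j$ and $|\phi(a,b)|\le a+b$. So, throughout $\Sigma$,

$$\Phi\ge\sum_{j=1}^n\gamma_j(q_j-\pi_j)-O(h_0)=-\varepsilon\sum_{j=1}^{n-1}w_j(\gamma_j-\gamma_{j+1})-O(h_0)\ge-O(h_0).$$

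Hence $f^*\le O(h_0)=O(n^{-4/3})$, and

$$f(x_n)-f^*\ge\frac{1+o(1)}{(1-\varepsilon/20)\,n}.$$

Finally, pass to the set $C/\sqrt n$ and the function $f(\sqrt n\,\cdot)/(\Lambda n)$. We obtain

$$\liminf_{N\to\infty}N^2E_N\bigl(M/\sqrt N\bigr)\ge1+\frac\varepsilon{20}-O(\varepsilon^2).$$

This exceeds $1$ for small $\varepsilon$. Since $E_N(r)$ is nonincreasing in $r$, the theorem follows. □

We now give a scheme that needs no assumption on the shape of $C$. Put $a_0=a_1=10^{-4}$, $A_0=0$, and, for $k\ge1$,

$$A_k=A_{k-1}+a_k,\qquad a_{k+1}=\min\Bigl\{1.0001\,a_k,\ \sqrt{\tfrac32A_k}\Bigr\},\qquad B_k=A_{k-1}+\tfrac{11}{10}a_k.$$

Given $x_0\in C$, let $y_0=z_0=P_C(x_0-\nabla f(x_0))$, and iterate

$$\begin{cases}x_k=\bigl(A_{k-1}y_{k-1}+\frac{11}{10}a_kz_{k-1}\bigr)/B_k,\\ z_k=P_C(z_{k-1}-a_k\nabla f(x_k)),\\ y_k=\bigl(A_{k-1}y_{k-1}+a_k(\frac58z_k+\frac38z_{k-1})\bigr)/A_k.\end{cases}\tag{3.15}$$

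The output is $\hat x_k=x_k+\frac{2a_k}{3B_k}(z_k-z_{k-1})$. All these points belong to $C$.

**Theorem 3.3** *Let $C$ be any nonempty closed convex subset of $H$, and let $f\in\mathcal F_1(C)$ have a minimizer $p$. Then*

$$f(\hat x_k)-f^*\le\frac{\|x_0-p\|^2}{2A_k}=\Bigl(\frac43+o(1)\Bigr)\frac{\|x_0-p\|^2}{k^2},$$

*where the term $o(1)$ depends only on $k$.*

*Proof* By induction, $a_k^2\le\frac32A_k$ and $a_k\le a_{k+1}\le1.0001a_k$. Write $g_k=\nabla f(x_k)$, $\ell_k=\ell_{x_k}$ and $\Delta_k=z_k-z_{k-1}$. Put

$$\alpha_k=\frac{a_{k-1}}{2a_k}\ge0.49995,\qquad\mu=0.226.$$

For $k\ge0$, define

$$U_k=A_k\ell_{k+1}(y_k)-\frac{a_k}2\langle g_{k+1},\Delta_{k+1}\rangle,$$

$$W_k=U_k-A_kf^*+\tfrac12\|z_k-p\|^2-\mu\|\Delta_{k+1}\|^2.$$

For $k\ge1$ we have $U_k=A_k\ell_{k+1}(w_k)$, where $w_k=y_k-\frac{a_k}{2A_k}\Delta_{k+1}$. The point $w_k$ may lie outside $C$.

Step 1. Comparison of $\ell_k$ and $\ell_{k+1}$ at $w_k$.

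Put

$$t_0=\frac1{10},\qquad t_1=\frac{11a_{k+1}}{10a_k},\qquad\vartheta=\frac{t_0}{t_1},\qquad\sigma=\frac{29}{40},\qquad q=\frac{2\sigma t_0}{1-\vartheta^2}.$$

The function $\chi(t)=\frac q2(t^{-1}-t/t_1^2)$ decreases from $\sigma$ to $0$ on $[t_0,t_1]$. It satisfies $\chi-t\chi'=q/t$. Define a path by

$$\begin{aligned}(A_k+a_kt)\,x(t)&=A_ky_k+a_k(tz_k-\chi(t)\Delta_k)\\&=A_{k-1}y_{k-1}+a_k\bigl(\tfrac58+t-\chi(t)\bigr)z_k+a_k\bigl(\tfrac38+\chi(t)\bigr)z_{k-1}.\end{aligned}$$

Since $\frac58+t_0=\sigma$, the coefficients in the last line are nonnegative. Thus the path lies in $C$. Its endpoints are $x_k$ and $x_{k+1}$. Differentiation gives

$$A_k(w_k-x(t))=a_k\Bigl(\frac qt\Delta_k-\frac12\Delta_{k+1}\Bigr)-t(A_k+a_kt)\,x'(t).$$

By Lemma 2.2 and $a_k^2\le\frac32A_k$,

$$\begin{aligned}U_k-A_k\ell_k(w_k)&\le\frac38\int_{t_0}^{t_1}\Bigl\|\frac qt\Delta_k-\frac12\Delta_{k+1}\Bigr\|^2\frac{dt}t\\&=\frac38\Bigl(I_2\|\Delta_k\|^2-I_1\langle\Delta_k,\Delta_{k+1}\rangle+\frac{I_0}4\|\Delta_{k+1}\|^2\Bigr).\end{aligned}\tag{3.16}$$

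As $1/11.0011\le\vartheta\le1/11$, the coefficients satisfy

$$I_2=\frac{2\sigma^2}{1-\vartheta^2}\le1.0601,\qquad I_1=\frac{2\sigma}{1+\vartheta}\in[1.329,\,1.33],\qquad I_0=\log\frac1\vartheta\le2.398.$$

Step 2. $W_k\le W_{k-1}$.

From (3.15),

$$A_k\ell_k(w_k)-U_{k-1}=a_k\ell_k(z_k)+\bigl(\alpha_k-\tfrac38\bigr)a_k\langle g_k,\Delta_k\rangle-\frac{a_k}2\langle g_k,\Delta_{k+1}\rangle.$$

Apply Lemma 2.1(i) to these three terms, with $u=p$, $u=z_{k-1}$ and $u=z_{k+1}$ respectively. Their sum is at most

$$a_kf^*+\tfrac12\|z_{k-1}-p\|^2-\tfrac12\|z_k-p\|^2-\bigl(\alpha_k+\tfrac18\bigr)\|\Delta_k\|^2+\tfrac12\langle\Delta_k,\Delta_{k+1}\rangle.$$

Now add (3.16). The coefficient of the inner product is $\frac12-\frac38I_1\in[0,\,0.00164]$. We bound the inner product by half the sum of the squared norms. The resulting coefficients of $\|\Delta_k\|^2$ and $\|\Delta_{k+1}\|^2$ are at most, respectively,

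$$\tfrac38(1.0601)+0.00082-0.62495<-\mu\qquad\text{and}\qquad\tfrac3{32}(2.398)+0.00082<\mu.$$

This proves that $W_k\le W_{k-1}$.

Step 3. The first and last estimates.

Since $x_1=z_0$, inequality (2.1) gives

$$-\langle g_1,\Delta_1\rangle\le f(z_0)-f^*+\tfrac12\|\Delta_1\|^2.$$

Consequently,

$$W_0\le f(z_0)-f^*+\tfrac12\|z_0-p\|^2\le\tfrac12\|x_0-p\|^2.$$

The last inequality follows from (2.1) and Lemma 2.1(i), applied to the initial projection.

Next, (2.1) and $a_k^2\le\frac32B_k$ give

$$B_kf(\hat x_k)\le U_{k-1}+\tfrac{11}{10}a_k\ell_k(z_k)+\bigl(\alpha_k+\tfrac23-\tfrac{11}{10}\bigr)a_k\langle g_k,\Delta_k\rangle+\tfrac13\|\Delta_k\|^2.$$

By Lemma 2.1(i), we have $a_k\langle g_k,\Delta_k\rangle\le-\|\Delta_k\|^2$ and

$$\begin{aligned}\tfrac{11}{10}a_k(\ell_k(z_k)-f^*)&\le\tfrac{11}{10}\langle\Delta_k,p-z_{k-1}\rangle-\tfrac{11}{10}\|\Delta_k\|^2\\&\le\tfrac12\|z_{k-1}-p\|^2-0.495\|\Delta_k\|^2.\end{aligned}$$

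The total coefficient of $\|\Delta_k\|^2$ is at most $-0.495-0.0666+\frac13<-\mu$. Therefore

$$B_k(f(\hat x_k)-f^*)\le W_{k-1}\le W_0.$$

Since $B_k\ge A_k$, the stated inequality follows.

Step 4. The growth of $A_k$.

Clearly $A_k\to\infty$. The equality $a_{k+1}=\sqrt{3A_k/2}$ holds infinitely often. Otherwise $a_k$ would eventually grow geometrically, so that $A_k=O(a_k)$, contrary to $a_k^2\le\frac32A_k$.

Once the equality holds with $A_k$ large, we have $\sqrt{A_{k+1}/A_k}\le1.0001$, so it holds at every later index. Hence $\sqrt{A_{k+1}}-\sqrt{A_k}\to\sqrt{3/8}$, and $A_k\sim\frac38k^2$. □

**Corollary 3.4** *The equivalence (1.4) and the inequalities (1.5) hold.*

*Proof* If $r_N\sqrt N\to\infty$, then $N^2E_N(r_N)\to1$ by Theorem 3.1(i) and Lemma 2.3. Otherwise $r_N\sqrt N$ is bounded along a subsequence, and Theorem 3.2 excludes convergence to $1$. Theorem 3.2 also gives the first inequality in (1.5). The last one follows from Theorem 3.3, because $\hat x_k$ requires $k+1$ queries. □

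**Remark 3.5** Several ingredients come from earlier work.

(a) The plain step in (3.1) is that of [4, 5]. The long step is a projected form of the optimized gradient method [7, 8]. For globally smooth functions, the constant in Theorem 3.1(ii) is already attained in [10]. We include that part to show that queries in $C$ suffice.

(b) Shrinking the constraint set is a familiar device; see [18]. The damped step (3.2) adapts the momentum damping of Carmon et al. [19].

(c) For $\varepsilon=0$, the function in Theorem 3.2 is a smoothed maximum of the kind used in [9, 20]. The adaptive choice of directions goes back to [6]. The new elements are the set $C$, the terms $w_j$ and $\phi$, and the choice $\pi_k=s_k$.

(d) Drori [15] already summed local inequalities along a segment. Lemma 2.2 applies this idea along curves in $C$.

**Remark 3.6** Our results compare with [1, 10, 15] as follows.

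(a) Theorem 3.3 uses only the hypotheses placed on the MP in [1], with one gradient and one projection per iteration. It lowers the asymptotic constant of [4, 5] from $2$ to $4/3$. It makes no assertion about the upper levels of the hierarchy in [1].

(b) By Theorem 3.2, the guarantee of [10] cannot be carried over to $\mathcal F_L(C)$ by any deterministic method. By Theorem 3.1(i), its asymptotic constant can be recovered on every fixed bounded convex set with nonempty interior, in any dimension.

(c) The example in [15] separates the two classes of functions. Corollary 3.4 separates their complexities and identifies exactly when they agree asymptotically.

**Remark 3.7** We have not found the exact constant when $r\sqrt N$ is bounded. We know only that it is greater than $1$ and at most $4/3$, and our proof gives a small, unspecified $\delta_M$. The lower bound uses a dimension that is at least exponential in $N$. It covers deterministic methods only, because $s_k$ is chosen after the $k$th query. We do not know whether a randomized method can attain the constant $1$ on every convex set.
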